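# Verifying TTP Group Membership for Any Number of Faults: a Cutoff for Counting Invariants and an Undecidability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The membership algorithm of TTP has two parameters, the number of stations and the number of asymmetric faults. Bouajjani and Merceron abstracted it for each fixed number of faults and asked for a verification technique that handles both parameters at once. We answer this question for the algorithm without re-integration.

Consider invariants that quantify universally over $q$ stations and put Presburger constraints on the sizes of membership sets. We prove that $20(q+2)$ faults suffice to expose any violation, and that verification for all numbers of stations and faults is decidable. It is coNP-complete for quantifier-free constraints. These results cover all such invariants when implicit acknowledgment is modelled by a nondeterministic guess. With the exact acknowledgment checks, they cover invariants about working stations only.

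For properties that relate several configurations of an execution, verification is decidable with two faults and undecidable with three. One cannot even decide whether linear constraints on the configuration left by three faults guarantee that three stations keep working.

**Keywords:** parametric verification, fault-tolerant protocols, cutoffs, Presburger arithmetic, undecidability

## 1 Introduction

A fault-tolerant protocol is meant to work for every number of participants and for a whole range of fault patterns. A common way to verify it is to replace the participants by finitely many counters and to analyse the resulting automaton symbolically. This requires the participants to fall into boundedly many kinds. The requirement fails when each fault can create a new kind.

The membership algorithm of the time-triggered protocol TTP/C is an industrial example. Its $N$ stations broadcast in turn. Each keeps a membership vector, accepts frames only from stations with the same vector, and falls silent unless it has accepted a majority of the frames of the last round. An asymmetric fault makes some stations miss a frame, and so splits a class of stations with equal vectors. After $k$ faults there may be $k+1$ classes, interleaved around the ring.

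Bouajjani and Merceron [6] proved by hand that one class remains two rounds after the last fault. For each fixed $k$ they proposed an abstraction with $k!$ scenarios and $\Theta(k^2)$ counters per scenario, and they checked the case $k=1$ automatically. A scenario with two faults was checked in [3]. The closing problem of [6] is to verify the algorithm automatically for all $N$ and all $k$ together. We show how far this is possible. As in the automatic verification of [6], stations do not re-integrate.

Our first result concerns invariants that quantify universally over $q$ stations and constrain cardinalities in Presburger arithmetic. Clique avoidance is such an invariant. We describe exactly the configurations reachable with arbitrarily many faults. From this we derive a cutoff of $20(q+2)$ faults, independent of $N$, and a decision procedure for both parameters. Here implicit acknowledgment is modelled by a guess, as in the model checked in [6]. The cutoff and the procedure also hold for the exact checks when the invariant refers to working stations only.

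Our second result concerns properties that relate several configurations, such as a precondition and the outcome of the recovery. For these the threshold is exactly three faults, in both models of acknowledgment. With two faults they are all decidable. With three, the majority test can be made to multiply integers, and Hilbert's tenth problem reduces to the question whether three stations survive. The protocol is fixed in this reduction, and only the linear precondition varies.

Section 2 presents the model. Section 3 describes the reachable configurations, and Section 4 gives the cutoff and the decision procedure. Sections 5 and 6 treat two and three faults. Section 7 discusses related work.

## 2 Description of the Protocol

### 2.1 Local Information and Clique Avoidance

The $N$ stations own the time slots in cyclic order. A *round* consists of $N$ consecutive slots, and an *instant* lies between two slots. A station is *working* if it sent a frame in its latest slot. A *configuration* consists of the set $W$ of working stations and a vector $m_s\subseteq W$ for each $s\in W$, with $s\in m_s$. The *class* $\mathrm{cl}(s)$ is the set of working stations whose vector is $m_s$. For $s\notin W$ we put $m_s=\mathrm{cl}(s)=\emptyset$.

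The *margin* of a vector $m$ is $2|m|-|W|$. At the slot of $s$, the margin of $m_s$ is the difference $C\!Acc_s-C\!Fail_s$ of the two counters of [6]. The slot proceeds as follows.

- Station $s$ sends if it is working, its margin is positive, and it is not *stopped* by implicit acknowledgment. The frame may be *faulty*, in which case an arbitrary, possibly empty, set of other stations *miss* it. A working station *accepts* the frame if its vector equals $m_s$ and it does not miss the frame. Otherwise it deletes $s$ from its vector.
- In all other cases $s$ is *silent*, and it is deleted from $W$ and from all vectors.

As in [6], the CRC is assumed to distinguish different vectors. The number of faults is the number of faulty frames. Every execution is preceded by fault-free rounds in which all stations send and accept everything. A configuration is *stable* if $m_s=W$ for all $s\in W$.

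The *history* of a station is the set of frames it has accepted, its own included. Its vector records the part of the history that lies in the last round.

**Lemma 1.** *Two stations that accept the same frame have the same history up to that frame. Two working stations have the same vector iff they have the same history.*

*Proof.* We use induction on time. Stations that accept a new frame had the sender's vector, hence the sender's history. Equal histories give equal vectors. Equal vectors give the same most recent accepted frame, hence equal histories by the first claim. ∎

Thus classes never merge, and the first frame on which two histories differ is faulty.

### 2.2 Implicit Acknowledgment

A stopped station has no effect on the others before its next slot. Following model M4 of [6], we let it count as working and update its vector until that slot. We consider two readings of the mechanism.

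In the **guessed reading**, a station whose latest frame was faulty may be stopped nondeterministically. This is the abstraction made in M4, applied to each fault.

In the **exact reading**, stations perform CheckI and CheckII of [6]. These can be stated in terms of histories. The *parent* of a frame is the last frame that its sender accepted before sending it. After sending a frame $f$, station $s$ is stopped if, before accepting another frame, it receives a sibling of $f$ (CheckIb) and then a child of the first such sibling (CheckIIb). Missed frames are not received.

To see the correspondence, let the two checks pass on frames of $s'$ and $s''$. Then $s''$ accepted the frame of $s'$, so it belonged to $m_{s'}$ and, by CheckIb, to $m_s$. By Lemma 1 the histories of $s$ and $s'$ agree up to the previous frame of $s''$. The equalities tested by the checks then give the sibling and the child.

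The exact reading has two immediate consequences.

- **(E1)** Station $s$ is stopped only if $f$ was missed by a station that had the same history as $s$ until then and has sent since.
- **(E2)** Station $s$ is not stopped if it accepted the first frame sent after $f$.

In particular, every exact execution is a guessed execution. The next lemma is the stabilization argument of [4, 6]. Majorities are always strict.

**Lemma 2.** *Suppose that the last round was fault-free and that no further fault occurs. Then $m_s=\mathrm{cl}(s)$ for all $s$. As long as no class has a majority of $W$, every station is silent. Once a class has a majority, its members send forever and all other stations are silent. Within one round the configuration is stable.*

*Proof.* If $s$ accepted the latest frame of $s'$, their vectors were equal then and have stayed equal. So $m_s\subseteq\mathrm{cl}(s)$, and the converse follows from $s'\in m_{s'}$. No station can be stopped, so a station sends iff its class has a majority. Departures from other classes preserve this majority. ∎

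### 2.3 Properties

At a given instant, number the stations $1,\dots,N$ in the order of their coming slots. A *clock* is a number $c\in[0,2N]$ such that the last $c$ slots were fault-free.

An *invariant* has the form $\forall s_1\dots\forall s_q\,\varphi$. Here $\varphi$ is a Presburger formula in $N$, $c$, the $s_j$, and the cardinalities of Boolean combinations of the sets
$$W,\qquad m_{s_j},\qquad \mathrm{cl}(s_j),\qquad [1,s_j].$$
It must hold at every instant and for every clock. The tuple of all these numbers is the *profile*. Local counters are expressible, since $C\!Acc_s=|m_s\cap[s,N]|$ and $C\!Fail_s=|(W\setminus m_s)\cap[s,N]|$.

An invariant is *internal* if $q\ge1$, its variables range over $W$, and it uses only cardinalities of subsets of $W$ and the tests $c\ge N$ and $c=2N$. Clique avoidance is the internal invariant
$$\forall s_1,s_2\in W:\quad c=2N\ \Rightarrow\ |m_{s_1}\setminus m_{s_2}|=0 .$$

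An *$h$-state property* is defined in the same way for $h$ instants $t_1\le\dots\le t_h$ of one execution, with the numbering of $t_1$. It may use the sets, the clock and the owner of the next slot at each instant. It may also test whether a fault occurs between consecutive instants. Throughout, a property is verified for all $N$ at once.

### 2.4 Example

The following execution uses two faults to remove an arbitrarily long stretch of stations.

**Lemma 3.** *In a stable configuration, let $G\subsetneq W$ be consecutive in the cyclic order of $W$. In the guessed reading, two faults lead to the stable configuration with working set $R=W\setminus G$.*

*Proof.* Number the stations of $G$ from $1$ to $g$. Let the even ones miss the frame of the first. Let the odd ones miss the next frame sent by $R$. Stop nobody.

In the first pass, station $l$ of $G$ has rejected $\lfloor l/2\rfloor$ frames at its slot, and each station of $R$ has rejected $\lfloor g/2\rfloor$. Since $|W|>g$, all of them send. In the second pass, the vector of station $l$ has size $\lceil(g-l+1)/2\rceil$, while at least $g-l+2$ stations are working. So all of $G$ falls silent, and the remaining vectors equal $R$. ∎

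## 3 Characterizing the Reachable Configurations

We show that a long past influences a round only through one number per station, its rank. The rank measures how many frames of the previous round the station must have rejected in order to differ from the others.

**Definition 4.** Fix $N$ and $c\in[0,2N]$, and put $b=\max(N-c,0)$ and $p=\max(c-N,0)$. A *plan* consists of a set $F\subseteq[1,N]$ of *senders* and a *view* $(\rho_i,V_i)$ for each $i\in F$, with *rank* $\rho_i\in\mathbb N$ and $i\in V_i\subseteq F$. Put $f(j)=|F\cap[1,j)|$ and, for a view $(\rho,V)$,
$$\mu_V(j)=N-j+1-2\rho+2|V\cap[1,j)|-f(j).$$
The views must satisfy three conditions.

- **(P1)** Two views that contain $j$ have the same rank and agree on $[1,j]$.
- **(P2)** Two views that have the same rank and agree on $[1,b]$ are equal.
- **(P3)** Each view satisfies $\max V\le N-\rho$ and $\mu_V(\max V)>0$.

The *outcome* of the plan is the configuration obtained from $W=F$ and $m_i=V_i$ after $p$ further slots without faults or stops.

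By (P1), the set $V$ determines its rank. Passing from $j$ to $j+1$ changes $\mu_V$ by $0$ if $j\in V$, by $-1$ if $j\notin F$, and by $-2$ otherwise. Hence
$$\mu_V(j)>0\quad\text{for all } j\le\max V. \tag{1}$$
Renumbering the ranks as $0,\dots,r-1$, in the same order, preserves (P1)–(P3).

**Proposition 5.** *In either reading, every configuration reachable with clock $c$ is the outcome of a plan with clock $c$.*

*Proof.* The *main round* is formed by the last $N$ slots if $c\le N$, and by the first $N$ of the last $c$ slots otherwise. Number the stations along it. Let $F$ be its senders, and let $V_i$ be the frames of this round that $i$ accepts.

Let $a_i$ be the position of the last frame that $i$ accepted in the previous round. Then $a_i\ge i$. Let $\rho_i$ be the number of distinct values $a_j>a_i$ with $j\in F$. Then $i\le a_i\le N-\rho_i$.

Lemma 1 gives (P1). No slot after $b$ is faulty, which gives (P2). Now consider the margin of $i$ at its slot. Each of the slots $i,\dots,N$ of the previous round contributes at most $1$, and at least $\rho_i$ of them contribute $-1$. So this positive margin is at most $\mu_{V_i}(i)$. Taking $i=\max V$ and using (P1) gives (P3). ∎

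**Proposition 6.** *Consider a plan with $v$ distinct views whose non-senders form $\gamma$ maximal intervals. In the guessed reading, its outcome is reachable with its clock using at most $v+2\gamma+1$ faults.*

*Proof.* If $F=\emptyset$, reduce $W$ to one station by Lemma 3, make its frame faulty, and stop it. Otherwise let the ranks be $0,\dots,r-1$. Let $j_0$ be the least $j\ge 1$ with
$$N-j+1\le f(j)+2r. \tag{2}$$
Then (2) holds for all $j\ge j_0$, and $j_0\le N-r+1$. Put $P=F\cup[j_0,N]$. By Lemma 3, at most $2\gamma$ faults lead to the stable configuration on $P$. Two rounds follow.

*Preparation round.* The last $r$ frames are faulty. A sender of rank $\rho>0$ misses frame $N-\rho+1$. A station $j\in P\setminus F$ with $j\le N-r$ misses frame $N-r+1$. By (P3) no station misses a frame before its own slot, so all of $P$ sends. A station that misses a frame rejects all later frames of the round. Thus a sender of rank $\rho$ rejects exactly $\rho$ frames.

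*Main round.* We stop the non-senders among the last $r$ stations, and nobody else. The frame of $j\in F$ is missed by those $i\in F$ that have the history of $j$ and satisfy $j\notin V_i$. We show by induction along the round that exactly $F$ sends, and that each $i\in F$ accepts exactly $V_i$. The second claim follows at each frame from (P1).

A sender $i\ge j_0$ has margin $\mu_{V_i}(i)$, which is positive by (1). For a sender $i<j_0$, the minimality of $j_0$ gives
$$|P\cap[i,N]|\ge N-j_0+2>f(j_0-1)+2r\ge f(i)+2r.$$
Its margin is therefore at least $|P\cap[i,N]|-2\rho_i-f(i)>0$.

A station $j\in P\setminus F$ with $j\le N-r$ shares its history with no sender. Its margin is $N-j+1-2r-f(j)$, so it is silent by (2).

By (P2), no frame after slot $b$ is missed. Each fault of the main round splits a class of senders. There are $r$ such classes at the start and $v$ at the end, so the two rounds use $r+(v-r)$ faults. We finish with $p$ fault-free slots. ∎

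**Theorem 7.** *In the guessed reading, the configurations reachable with clock $c$ and any number of faults are exactly the outcomes of plans with clock $c$.*

This is the conjunction of Propositions 5 and 6.

## 4 Automatic Verification: Any Number of Faults

### 4.1 Simplifying a Plan

A plan may have unboundedly many interleaved views. We now reduce it to a bounded shape without changing what $q$ stations observe. A *block* is an interval of non-senders, or an interval of senders that have the same view and belong to the same views.

**Proposition 8.** *For every plan with $q$ marked stations, there is a plan whose outcome has the same profile and which has at most $7q+14$ views, at most $6q+11$ maximal intervals of non-senders, and $O(q^2+1)$ blocks.*

*Proof.* Assume $F\neq\emptyset$, the other case being trivial. There are three steps.

**Step 1: eliminating hidden senders.** This step applies only if $c>N$. Then $b=0$, so the views are disjoint classes with distinct ranks. Lemma 2 describes the last $p$ slots.

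Let $H\subseteq F\cap[1,p]$ be the senders that fall silent in these slots, and put $Y=F\setminus H$. If $Y$ meets $[1,p]$, let $w=\min Y$ and let $X$ be the class of $w$. In that case $X$ has a majority of $F\cap[w,N]$, it contains $Y\cap[1,p]$, and all of $X\cap H$ precedes $w$.

Suppose that a class $Z$ with a member beyond $p$ contains more than half of $H$. Then let $H'$ consist of the last $e=2|Z\cap H|-|H|$ elements of $Z\cap H$. If there is no such class, put $H'=\emptyset$ and $e=0$. Delete $H\setminus H'$ from $F$ and from all views, discard empty views, and renumber the ranks.

*The outcome is unchanged.* The class $Z$ had no majority of $F$, since it meets $H$. The number $2|Z|-|F|$ is preserved. So the stations of $H'$ fall silent one after the other until $w$ is reached, or until $p$ if there is no $w$. No member of $X$ in $[w,N]$ was deleted, so $X$ still has a majority at $w$. From there on exactly $X$ sends.

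*The result is a plan.* Only the inequality $\mu_V(\max V)>0$ needs checking. For a class $V$ with a member beyond $p$, the set $H$ contributed $2|V\cap H|-|H|$ to this number. For $Z$ the contribution is unchanged. For any other such class it was at most $-e$ and is now $-e$.

The only other class that can remain is $X$, with $z=\max X\le p$. If $H'$ has an element before $z$, the new contribution is
$$-|H'\cap[1,z)|=|H\setminus Z|-|Z\cap H\cap[1,z)|,$$
which is at least the old one. Otherwise put $y=|F\cap(p,N]|$. Every other remaining class has a member beyond $p$, so the new rank of $X$ is at most $y$. Moreover $N-z\ge y$ and $|X\cap Y|>y$, and all remaining senders before $z$ belong to $X$. Hence $\mu_X(z)\ge(y+1)-2y+y>0$.

**Step 2: keeping few views.** Call a view *marked* if it is the view of a marked station. We keep the following views:

- the marked views;
- for each marked view $V$, its *companion*, which is the view of the last station of $V$ whose own view is unmarked, if there is one;
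- the view $V^*$ of $\max F$;
- the views $X$ and $Z$ of Step 1, if they exist.

Let $U$ be the set of senders beyond $b$ that belong to no kept view. If $U\ne\emptyset$, let $u=\max U$. The view $V_u$ shares no element beyond $b$ with a kept view, since by (P1) and (P2) the two would be equal. Thus $V_u\cap(b,N]\subseteq U$. We also keep $(\rho_u,V_u\cup U)$. This enlargement changes neither the part up to $b$ nor the maximum, and it does not decrease $\mu$. The kept views therefore satisfy (P1)–(P3). Their number is $n\le2q+4$.

Each sender that lies in a kept view is now given a kept view containing it. If its own view is marked, it retains that view. If its own view is unmarked but it lies in a marked view, it takes the companion, which contains it by (P1). Otherwise it takes any kept view containing it, and this view is unmarked. The remaining senders are called *loose*. They lie in $[1,b]$ and receive new views below.

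These changes preserve the vectors and classes of the marked stations. If $c>N$, they only merge unmarked classes lying beyond $p$, which does not affect the last $p$ slots.

**Step 3: sorting the ring.** We *pin* the marked stations, station $\max(b,p)$ if nonzero, and $w$ if defined. We also pin the maximum of each kept view and the last common element of any two intersecting kept views. By (P1) the kept views are paths from the roots of a forest, so these last common elements add at most $n-1$ stations. At most $5q+9$ stations are pinned, and they delimit at most $5q+10$ *segments*.

On a segment, two kept views either coincide or are disjoint. Sort each segment into non-senders, loose senders, and the other senders grouped by view. Each station carries its memberships with it.

All counts between pinned stations are preserved. Hence so are the profile and (P1)–(P3) for the kept views. If $c>N$, the stations of $H'$ before $w$ (or up to $p$) still fall silent, and $X$ still has a majority at $w$.

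Finally, give each interval $I$ of loose senders the view $(V^*\cap[1,\min I))\cup I$, with the rank of $V^*$. No other view meets $I$, and $I\subseteq[1,b]$, so (P1) and (P2) hold. Along $I$ the function $\mu$ is constant and equal to $\mu_{V^*}(\min I)$. Since $\max I<\max V^*$, condition (P3) follows from (1).

There are at most $n+5q+10\le7q+14$ views. Each segment has at most $n+2$ blocks, of which at most one consists of non-senders. At most $q+1$ pinned stations are non-senders. This gives the stated bounds. ∎

### 4.2 Deciding Invariants

We use the facts that Presburger arithmetic is decidable and that its existential fragment is in NP; see [7].

**Theorem 9.** *Consider an invariant $\forall s_1\dots\forall s_q\,\varphi$ in the guessed reading, or an internal invariant in either reading.*

1. *If it holds for all $N$ with at most $20(q+2)$ faults, then it holds for all $N$ with any number of faults.*
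2. *Whether it holds for all $N$ and any number of faults is decidable. The problem is coNP-complete for quantifier-free $\varphi$.*

*For internal invariants the two readings give the same answer.*

*Proof.* We begin with the guessed reading. By Propositions 5, 8 and 6, the profile of any violation is attained with at most
$$(7q+14)+2(6q+11)+1\le20(q+2)$$
faults.

To search for a violation, guess a polynomial number of nonempty blocks, with the marked stations as single blocks and with $b$ and $p$ at block boundaries. Guess the views as sets of blocks, their ranks, and the view of each block of senders. Conditions (P1) and (P2) can be checked on this pattern. Condition (P3) is linear in the block lengths.

In the last $p$ slots, all stations of a block behave alike. If the first one sends, nothing changes. If it is silent, the margin of its class decreases. So the behaviour of a block is determined by one linear inequality, whose truth value we also guess. Every entry of the profile is then linear in the block lengths. By Theorem 7 and Proposition 8, the invariant fails iff some guess gives a system that is satisfiable together with $\neg\varphi$.

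This proves decidability and membership in coNP. For hardness, the atoms $|W\cap[1,s_j]|=1$ take independent truth values in the initial configuration with $N=2$. They therefore encode propositional validity.

It remains to turn a guessed violation of an internal invariant into an exact one with few faults. Take the plan of Proposition 8, with $n\ge1$ senders, $v$ views and ranks $0,\dots,r-1$. Delete its non-senders from the ring, and append $L=n+2r+4$ new stations.

In a preparation round, each station rejects the last $\kappa$ frames by missing the first of them. A sender of rank $\rho$ has $\kappa=\rho+2$. The $l$-th new station from the end has
$$\kappa=0\ \text{ if } l=1,\qquad \kappa=1\ \text{ if } 2\le l\le n+2,\qquad \kappa=r+2\ \text{ otherwise.}$$
Since $r\le n$, every station rejects only frames after its own, so all of them send. Every sender of the plan accepts the frame following its own. By (E2) it is not stopped.

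Choose the faults of the main round as in Proposition 6. Each sender has margin at least $1+L-2(r+1)-(n-1)>0$. A new station shares its history with no sender, and its margin is $l-2\kappa-n\le0$. If $c>N$, continue until the same senders as in the plan have had their next slot, and complete the round if $c=2N$.

The resulting configuration differs from the outcome only in its non-working stations. Its clock can be chosen to pass the same two tests. We have used at most $(r+2)+(v-r)\le7q+16$ faults. ∎

For invariants that are not internal, a positive answer in the guessed reading still implies the invariant in the exact reading.

## 5 Automatic Verification: the 2 Faults Case

We turn to $h$-state properties. Let the faulty slots be $\tau_1<\tau_2$. With fewer faults, the corresponding periods below do not occur.

Prolong the execution until it is stable. By Lemma 2, we may delete any round that contains no fault and no observed instant and that follows two fault-free rounds. So the number of rounds is bounded in terms of $h$.

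The first fault divides the stations into two sides. Let $B$ be the side that does not contain the second faulty sender. On the other side, let $C$ be the stations that miss the second faulty frame, and let $A$ be the rest. Each group has one vector, which we keep updating even when the group has no working member. Write $\delta_A,\delta_B,\delta_C$ for the margins. The *label* of a station is its group together with the first round, if any, in which it is silent.

**Proposition 10.** *The stations can be rearranged so that their labels still describe an execution, all quantities in the property are unchanged, and the word of labels is a product of powers of words of length at most two. The number of powers has a bound computable from $h$ and $q$.*

*Proof.* Pin the marked stations, the owners of the slots following the observed instants, and the faulty senders. Also pin the senders of the first two frames of each group after each fault. The exact checks of the faulty senders depend only on these frames and on the faulty frames. We pin boundedly many further stations below. Permutations within segments preserve the quantities in the property, so only the margin tests need attention.

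Before slot $\tau_1+N$, the previous frame of each station lies in all three vectors. No label can then increase a margin. Pin the stations at which a margin ceases to be positive. The tests of this period become independent of the order within segments.

Between $\tau_1+N$ and $\tau_2$, the two sides have complementary vectors. In case of a tie, the first working station falls silent, and we pin it. After that one side has a majority, and the order is irrelevant. Two periods remain.

**First period.** It consists of the slots strictly between $\max(\tau_2,\tau_1+N)$ and $\tau_2+N$, as long as $\delta_B\le0$. If $\delta_B$ becomes positive, pin the station at which this happens. From then on exactly $B$ sends, in any order, because its vector is disjoint from the other two.

Within the period, a working $B$ falls silent and adds $(1,-1,1)$ to $(\delta_A,\delta_B,\delta_C)$. An $A$ or $C$ that falls silent adds $(-1,1,-1)$. A sending $A$ lowers $\delta_C$ by $2$, and a sending $C$ lowers $\delta_A$ by $2$.

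Consider a segment in this period. Set aside the stations that fell silent earlier, sorted by label. Choose one silent $A$ and one silent $C$ as *anchors*, if they exist. They cut the segment into at most three pieces.

In a piece, the *height* is the number of $B$'s read so far minus the number of silent $A$'s and $C$'s. Let $M\ge0$ be its maximum. Put $M$ of the $B$'s in front. After them keep, in their original order, the senders and those silent $A$'s and $C$'s after which the height never regains its previous value. Remove the other stations.

Each station kept in this way now meets the greatest height that originally occurred from its position on. This is at least the original height for a sender, and equal to it for a silent station. The $B$'s in front only decrease $\delta_B$. So all tests keep their outcomes.

The final height is unchanged. Hence we removed as many $B$'s as $A$'s and $C$'s together. Reinsert them as a power of $AB$ before the anchor $A$ and a power of $CB$ before the anchor $C$. Each inserted $A$ or $C$ meets the same margins as its anchor. Each inserted $B$ meets the margins that follow the anchor, where $\delta_B\le0$. All of them are silent.

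The order of the senders has not changed, so later rounds are unaffected. In the rest of each piece, no label increases $\delta_A$ or $\delta_C$. After pinning their sign changes, we may permute the resulting segments freely as far as this period is concerned.

**Second period.** It runs from slot $\tau_2+N+1$ until a class has a majority. By Lemma 2, every station is silent during it, and the order is irrelevant afterwards. The only requirement is that the three class sizes satisfy the triangle inequalities at each step.

Pin the last two stations that leave $W$ in this period. Consider a segment of the period that contains working stations. All three sizes are positive at its end. Otherwise one would be zero and the other two equal, and the next departure would already create a majority.

Read the segment backwards, adding stations. With positive sizes, at most one triangle inequality is tight. So two stations of different classes can be added in some order without violating an inequality. Doing so leaves the slack of both classes unchanged, and the pair can be repeated. Form powers of such pairs until stations of only one class remain. Add these last. The inequalities hold along them by convexity, since they hold at both ends.

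Sort the non-working stations of these segments, and all other freely permutable segments, by label. ∎

**Theorem 11.** *In either reading, it is decidable whether an $h$-state property holds for all $N$ in all executions with at most two faults.*

*Proof.* Enumerate the finitely many patterns of Proposition 10. Each specifies the pinned stations, the slots of faults and instants, which pinned stations miss each faulty frame, and the stops. The margin at the $l$-th repetition of a word is affine in $l$ and in the exponents. So the statement that the labels describe an execution is a Presburger formula in the exponents. The quantities in the property are Presburger-definable as well. ∎

## 6 Undecidability: the 3 Faults Case

In Section 5, the side $B$ could not lose a majority once it had one. A third fault splits $B$ as well, and the majority can then pass back and forth many times in one round.

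We use two consecutive rounds to measure how often it does. In the first round, each change of majority costs a prescribed number of departures. In the second, the cluster collapses only if the senders of the two sides were finely interleaved. The number of changes is thus bounded from above by one quotient and from below by another. Comparing the two gives a quadratic inequality.

### 6.1 Encoding Configurations

Fix an integer $S\ge2$ and triples $(\sigma_j,u_j,v_j)$ of natural numbers, $1\le j\le n$, such that
$$S-1=\sigma_1\ge\dots\ge\sigma_n=1,\qquad u_j>\sigma_j,\qquad u_n>S. \tag{3}$$
Put $\sigma_{n+1}=0$ and
$$g_j=S-1-\sigma_j,\qquad \Delta=S+\sum_j(u_j+v_j),$$
$$\ell_0=2\Delta,\qquad \ell_j=\ell_{j-1}+2(u_j-\sigma_j)+2.$$

An *encoding configuration* has four classes $A,B,C,D$. Its working stations, in the order of their coming slots, spell a word $G_1E_1\cdots G_nE_nT$ of the following form.

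- The *gadget* $G_j$ has $u_j-\sigma_j$ stations of each of $A$ and $B$, and $v_j$ of each of $C$ and $D$, in any order.
- The *separator* $E_j$ is $D^{\ell_j-g_j}\,C^{\sigma_j-\sigma_{j+1}}\,A\,C^{\ell_j+1}\,B\,D^{g_{j+1}+1}$.
- The *tail* $T$ has $\Delta$ stations of each of $A$ and $B$, in any order.

The vectors of the four classes are
$$m_A=A\cup C,\qquad m_B=B\cup D,\qquad m_C=m_A\setminus T,\qquad m_D=m_B\setminus T.$$
Use station variables for the four classes and for the boundaries of the gadgets and of the blocks of the separators. Then all these conditions are linear constraints on cardinalities of subsets of $W$. The parameters $S,\sigma_j,u_j,v_j$ are themselves linear in such cardinalities.

We run the protocol from an encoding configuration without further faults. We say that it *collapses* if fewer than three stations eventually remain.

**Lemma 12.** *Suppose that an encoding configuration is reached with at most three faults in the guessed reading, or with any number of faults in the exact reading. Then only three stations can be stopped afterwards: the first station of $G_1$, the first $A$ of $T$, and the first $B$ of $T$.*

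*Proof.* By Lemma 1, the histories of $A$ and $C$ first differ at the latest frame of the first $A$ of $T$. Those of $B$ and $D$ first differ at that of the first $B$ of $T$. The two sides first differ no later than the latest frame of the first station of $G_1$. These are three distinct faulty frames. In the guessed case there are no others.

In the exact case, (E1) shows that the frame of a stopped station is the first difference between its history and that of a station which sent afterwards. That station is working in the encoding configuration. So the frame is one of the three. ∎

We assume the conclusion of Lemma 12 from now on.

### 6.2 The Two Recovery Rounds

Every gadget, every separator and the tail contain equally many stations of $A\cup C$ and of $B\cup D$. So the margins $(\delta_A,\delta_B,\delta_C,\delta_D)$ start at $(0,0,-2\Delta,-2\Delta)$. Before the tail they change as follows.

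| Event | $\delta_A$ | $\delta_B$ | $\delta_C$ | $\delta_D$ |
|---|---|---|---|---|
| $A$ sends | 0 | 0 | −2 | 0 |
| $B$ sends | 0 | 0 | 0 | −2 |
| $C$ sends | −2 | 0 | 0 | 0 |
| $A$ or $C$ is silent | −1 | +1 | −1 | +1 |
| $B$ or $D$ is silent | +1 | −1 | +1 | −1 |

No $D$ ever sends. Indeed, until one does, $\delta_D$ is at most $-2\Delta$ plus the excess of $A\cup C$ over $B\cup D$ in the prefix read. This excess is at most $u_j+v_j$ in a gadget and at most $S+1$ in a separator, hence at most $\Delta$.

In the *intended* first round, the senders are the stations of $A$ and $B$ outside $T$, together with the block $C^{\sigma_j-\sigma_{j+1}}$ of each separator.

**Lemma 13.** *Suppose that the first round goes as intended before $G_j$. Then $G_j$ is entered with*
$$(\delta_A,\delta_B,\delta_C)=(-g_j,\,-g_j,\,g_j-\ell_{j-1}),$$
*and its stations of class $C$ are silent. If all its stations of $A$ and $B$ send, then $E_j$ goes as intended. Otherwise there is no collapse.*

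*Proof.* We use induction on $j$. The formula holds for $j=1$. Inside $G_j$ we have $\delta_C\le S-2\Delta+u_j+v_j<0$, so no $C$ sends.

Suppose that all stations of $A$ and $B$ in $G_j$ send. The margins $(\delta_A,\delta_B,\delta_C)$ then evolve as follows.

| After | Margins |
|---|---|
| $G_j$ | $(-g_j,\ -g_j,\ g_j+2-\ell_j)$ |
| $D^{\ell_j-g_j}$ is silent | $(\ell_j-2g_j,\ -\ell_j,\ 2)$ |
| $C^{\sigma_j-\sigma_{j+1}}$ sends | $(\ell_j-2g_{j+1},\ -\ell_j,\ 2)$ |
| $A$ sends | $(\ell_j-2g_{j+1},\ -\ell_j,\ 0)$ |
| $C^{\ell_j+1}$ is silent, $B$ sends | $(-2g_{j+1}-1,\ 1,\ -\ell_j-1)$ |
| $D^{g_{j+1}+1}$ is silent | $(-g_{j+1},\ -g_{j+1},\ g_{j+1}-\ell_j)$ |

Since $\ell_j>2S$, each step is forced by the signs. The last line continues the induction.

Suppose instead that $e\ge1$ stations of $A\cup B$ are silent in $G_j$. Each of them leaves $\delta_C$ higher by one than if it had sent. After the first block of $E_j$ we therefore have $\delta_C=2+e$, and after its station $A$ we still have $\delta_C>0$. The whole block $C^{\ell_j+1}$ sends, and it has more than $2\Delta$ stations.

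The classes $A$ and $B$ have at most $2\Delta$ stations each. When the tail is reached, their vectors contain only their own members. So the whole tail is silent. At the end of the round at most $2\Delta$ stations of $A\cup B$ remain, and $C$ has a majority. It survives by Lemma 2. ∎

**Proposition 14.** *If an encoding configuration collapses, then for every $j$,*
$$\sigma_j\,v_j\ \ge\ (S-\sigma_j)\,u_j. \tag{4}$$

*Proof.* By Lemma 13, the first round goes as intended up to the tail. Suppose that a station of $T$ sends, say of class $A$. Then $\delta_A>0$, and $\delta_B<0$ because the two vectors are disjoint. No later $A$ can be stopped, so $A$ keeps its majority. At least three of its members survive, from $G_1$, $E_1$ and $T$. This contradicts the collapse, so the tail is silent.

Fix $j$ and drop the index. The stations of $A$ and $B$ in the gadget form a subword with $R\ge2$ maximal runs of equal letters.

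*First round.* Throughout the gadget, $\delta_A+\delta_B=-2g$. The number $\delta_A+g$ starts and ends at $0$. It is at least $g+1=S-\sigma$ whenever an $A$ sends, and at most $-(S-\sigma)$ whenever a $B$ sends. Its total variation is thus at least $2(S-\sigma)R$. It changes by one at each of the $2v$ silent stations and nowhere else. Hence
$$v\ge(S-\sigma)R.$$

*Second round.* The last three senders of the first round spell $CAB$. Before they are reached, any majority class has at least three members, and it would survive. So no majority appears before then, and the stations leave one by one.

While the gadget is traversed, exactly $\sigma$ stations of class $C$ are working. Hence the difference between the numbers of working $A$'s and $B$'s stays in $[-\sigma,\sigma]$. It is zero at both ends of the gadget. The first and last runs therefore have length at most $\sigma$, and the others at most $2\sigma$. This gives $2(u-\sigma)\le2\sigma(R-1)$, that is,
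$$u\le\sigma R.$$
Together the two bounds give (4). ∎

**Proposition 15.** *Suppose that (3) holds and that $u_j=\sigma_jx_j$ and $v_j=(S-\sigma_j)x_j$ for integers $x_j\ge2$. Then, in either reading, three faults lead to an encoding configuration with these parameters that collapses.*

*Proof.* For $G_j$ take $x_j$ runs, alternately of $A$ and of $B$, starting with $A$. The first and last have length $\sigma_j$, and the others have length $2\sigma_j$. Put $D^{S-\sigma_j}$ before and $C^{S-\sigma_j}$ after each run of $A$. Put $C^{S-\sigma_j}$ before and $D^{S-\sigma_j}$ after each run of $B$. Take $T=(AB)^\Delta$.

*Reachability.* Let the ring spell this word followed by one extra station of class $C$. In one round, let $A\cup C$ miss the first frame, whose sender is a $D$. Let $C$ miss the frame of the first $A$ of $T$, and let $D$ miss that of the first $B$ of $T$.

At its own slot, each station of the word has rejected only frames of the other side. There are at most $(N-1)/2$ of these, so it sends. The extra station has rejected $(N-1)/2+\Delta$ frames and is silent. The encoding configuration is reached.

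*First round.* Each run of $A$ or $B$ in a gadget meets margin $1$. By Lemma 13 the round goes as intended up to the tail. The tail is entered with $\delta_A=\delta_B=1-S<0$. Each pair $AB$ is then silent and restores these values. The three stations of Lemma 12 are silent in any case.

*Second round.* Consider a suffix of length at least two of the word of first-round senders. If it is $AB$, it has no majority. Otherwise it contains a $C$, and by construction its numbers of $A$'s and $B$'s differ by at most its number of $C$'s. So neither $A$ nor $B$ has a majority.

Nor has $C$. A suffix starting within $G_nE_n$ has only one $C$. A longer one has at most $S-1$ of them, against at least $2(u_n-1)$ other stations. By Lemma 2, all stations but the last fall silent. ∎

### 6.3 Encoding Multiplication

**Theorem 16.** *The following problem is undecidable. Given a quantifier-free Presburger formula $\varphi(s_1,\dots,s_q)$ in cardinalities of subsets of $W$, decide whether, for all $N$:*

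> *whenever a reachable configuration satisfies $\varphi$ for some $s_1,\dots,s_q$ and no further fault occurs, at least three stations keep working.*

*This holds for executions with at most three faults in either reading. In the exact reading it also holds for every larger bound on the number of faults, and without any bound.*

*Proof.* Solvability of polynomial equations with integer coefficients in natural numbers is undecidable [13]. Introduce unknowns for subterms and shift all unknowns by $2$. It is then undecidable whether a system of linear equations and equations $z=xy$ has a solution in integers at least $2$. By adding equations with fresh unknowns, we may assume that every unknown occurs in a product equation.

Take a new unknown $S$. For each equation $z=xy$, take two new unknowns $v,v'$, the linear equation $x+v=z+v'$, and four triples
$$(1,x,v),\qquad(S-1,v,x),\qquad(y,z,v'),\qquad(S-y,v',z).$$
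Add a last triple $(1,u_n,v_n)$ with fresh unknowns.

Let $\varphi$ state that the configuration encodes these triples in some order satisfying (3), with the added triple last. It also states the linear equations and the lower bounds on the unknowns. This is a finite disjunction of systems of linear constraints on cardinalities.

Suppose that such a configuration collapses. Inequality (4) for the first two triples gives $v=(S-1)x$, so $x+v=Sx$. For the other two it gives $yv'=(S-y)z$. Therefore
$$Sz=y(z+v')=y(x+v)=Sxy.$$
Thus $z=xy$, and the system has a solution.

Conversely, take a solution and choose $S$ larger than all its values. Put $v=(S-1)x$ and $v'=(S-y)x$. Each of the four triples has the form $(\sigma,\sigma x,(S-\sigma)x)$. Give the last triple this form with $\sigma=1$ and $x=S+1$, and sort the triples by decreasing $\sigma$. Proposition 15 provides a collapse after three faults. ∎

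The conclusion of the property in Theorem 16 is the standing assumption of [6] that three stations are active.

**Corollary 17.** *In either reading, verification of $h$-state properties is decidable with at most two faults, and undecidable with at most three faults already for $h=2$. With three faults, there is a fixed $q$ for which the relation between the profiles at the two ends of a fault-free interval is not Presburger-definable.*

*Proof.* The first statement combines Theorems 11 and 16. For the second, apply the reduction to the single equation $z=xy$. A Presburger definition of the relation would define multiplication on the integers at least $2$, which is impossible. ∎

## 7 Conclusion

For the invariants of Theorem 9, the number of faults can be eliminated as a parameter of the TTP membership algorithm without re-integration. A linear cutoff exists, and verification reduces to Presburger arithmetic. For properties that relate two configurations, no complete method exists from three faults on. The obstacle there is arithmetic: the two recovery rounds impose nonlinear constraints on the numbers of stations.

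**Related Work.** Bauer and Paulitsch [4] proved clique avoidance for one asymmetric fault. The partition into classes under several faults, the two-round bound in that setting, and the guessed acknowledgment are due to Bouajjani and Merceron [6]. Our Lemmas 1 and 2 restate their analysis in terms of histories. Bardin, Finkel and Leroux [3] verified a two-fault scenario by acceleration. Pfeifer [14] gave a mechanized proof of membership under a restricted fault hypothesis, and Rushby [15] surveys the verification of the architecture. We know of no earlier decision procedure for this algorithm with unboundedly many asymmetric faults, and of no earlier undecidability result for it.

Threshold automata treat the numbers of processes and of faulty processes as simultaneous parameters [9]. Their reachability problem is NP-complete [2], and counter reductions have recently been extended to round-based algorithms [5]. These models do not provide a ring order or unboundedly many membership vectors. Our rearrangement of stations into blocks follows the idea of short counterexamples in [9] and of flatness in [12]. The cardinality constraints come from Boolean algebra with Presburger arithmetic [11]. The tree of frames resembles the forks used to analyse proof-of-stake protocols [8].

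Undecidability is known for general classes of parametrized systems [1] and for several extensions of threshold automata [10, 16]. Those proofs construct a system that simulates a given machine. In Theorem 16 the system is a fixed industrial algorithm, and the property constrains only two configurations of an execution.

**Future Work.** We have not implemented the procedure of Theorem 9. We leave open whether it extends to re-integration, and whether it can be made complete for the exact checks when invariants also count non-working stations.
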